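# A short convergence proof for steepest descent with line searches and $p$-elliptic objective in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $p$-elliptic functional on a reflexive Banach space whose Fréchet derivative is uniformly continuous on bounded sets. Gallego, Quintero and Riano proved that the steepest descent method converges strongly to the minimizer of $f$ under each of six step-size rules. We derive their six theorems from one inequality. It is obtained by evaluating the derivative on the search line, at a distance equal to the square root of the decrease just achieved. The proof needs no estimate forcing the step-sizes to tend to zero or to stay away from zero. It also dispenses with the global uniform continuity that those authors assume for the Armijo rule.

**AMS subject classifications:** 90C25, 49M29, 46N10

**Key words:** uniformly convex functional, steepest descent, line search, sufficient decrease

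## 1. Introduction

Many problems in control and in the calculus of variations ask for the minimizer of a convex functional on a function space. Steepest descent is the most elementary way to approximate it. At each iteration one takes the direction in which the functional falls fastest, and a line search decides how far to move.

The usual analysis of this method requires a Lipschitz derivative. Gallego, Quintero and Riano [6, Theorems 1–6] work instead with a $p$-elliptic functional on a reflexive Banach space, whose derivative is uniformly continuous on bounded sets. They obtain strong convergence for six step-size rules, assuming for the Armijo rule that the derivative is uniformly continuous on the whole space. Their proof takes the rules one at a time, and in each case first shows that the steps tend to zero. A closely related setting was studied by Canuto and Urban [2].

The shortest earlier route known to us is the principle of sufficient decrease of Ortega and Rheinboldt [8, §14.2]. See also [4, 10], [7, §2.2] for the Armijo rule in Banach spaces, and [9] for a list of rules in finite dimension. One supposes that $\|f'(u_k)\|\ge\varepsilon$ and inverts the modulus of continuity of $f'$, to find a length over which the slope remains steep. Each rule then yields a lower bound for the step-size or for the decrease. Since $f$ is bounded below, only finitely many such indices $k$ can occur.

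We start instead from the decrease that was actually achieved. Let $s_k$ be the unit steepest descent direction at $u_k$, and put $t_k=\sqrt{f(u_k)-f(u_{k+1})}$. We show that all six rules satisfy

$$
c\,\|f'(u_k)\|\le\max\big\{t_k,\ \|f'(u_k+t_ks_k)-f'(u_k)\|\big\}, \tag{1}
$$

where $c>0$ depends only on the parameters of the line search. The test point is given by the same formula for every rule, and checking a rule takes one line. The values $f(u_k)$ converge, so $t_k\to0$, and (1) gives $f'(u_k)\to0$ directly. No inverse modulus, step-size lower bound or argument by contradiction is involved.

Inequality (1) is an explicit form of the sufficient decrease principle, and its ingredients are classical. The square root balances two errors, as it does in the theorems of Brøndsted–Rockafellar [1] and Ekeland [5]. Xu [11, Theorem 3.2] compares an exact line search with an auxiliary null sequence of steps in his analysis of the Frank–Wolfe method. Lemma 1 below, and the passage from small derivatives to strong convergence, are standard for elliptic functionals [3]. Our contribution is the choice of one test point that serves all the rules, which we have not seen elsewhere. The proof uses no result from these works.

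Section 2 recalls the step-size rules and Section 3 states the hypotheses. Section 4 proves (1) and the convergence theorem.

## 2. Line searches in a Banach space

Let $E$ be a real reflexive Banach space with dual $E'$, and let $f:E\to\mathbb R$ be Fréchet differentiable. Both norms are written $\|\cdot\|$. To minimize $f$ over $E$, we consider iterations

$$
u_{k+1}=u_k+\alpha_ks_k,\qquad \alpha_k>0,\quad \|s_k\|=1,\quad \langle f'(u_k),s_k\rangle<0 .
$$

Write

$$
\phi_k(\alpha)=f(u_k+\alpha s_k),\qquad g_k=-\phi_k'(0)=-\langle f'(u_k),s_k\rangle>0 .
$$

Fix $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$, with $\beta>\sigma$ if a Wolfe rule is used. A parameter that does not occur in the chosen rule may be given any value in its range. Four of the rules require the decrease condition

$$
\phi_k(0)-\phi_k(\alpha)\ge\sigma\alpha g_k. \tag{2}
$$

The six rules of [6] are the following.

1. *Minimization rule*: $\alpha_k$ minimizes $\phi_k$ on $(0,\infty)$.
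2. *Approximate minimization rule*: $\alpha_k$ is the least positive zero of $\phi_k'$.
3. *Goldstein rule*: $\alpha_k$ satisfies (2) and $\phi_k(0)-\phi_k(\alpha_k)\le(1-\sigma)\alpha_kg_k$.
4. *Wolfe rule*: $\alpha_k$ satisfies (2) and $\phi_k'(\alpha_k)\ge-\beta g_k$.
5. *Strong Wolfe rule*: $\alpha_k$ satisfies (2) and $|\phi_k'(\alpha_k)|\le\beta g_k$.
6. *Armijo rule*: $\alpha_k$ is the first of $\beta g_k,\beta^2g_k,\dots$ that satisfies (2).

In rule 6 the list may also begin with $g_k$. Both conventions occur in [6], and our proof covers both.

## 3. General assumptions

The hypotheses on $f$ are those of [6, Assumption 1].

**Assumption 1.**

1. The derivative $f':E\to E'$ is uniformly continuous on bounded sets.
2. The functional $f$ is $p$-elliptic: for some $C>0$ and $p>1$,

$$
\|w-v\|^p\le C\,\langle f'(w)-f'(v),w-v\rangle\qquad\text{for all } v,w\in E. \tag{3}
$$

By (3), $\phi_k'$ is increasing. Thus $\phi_k$ is convex, and

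$$
\phi_k'(t)\ \ge\ \phi_k'(a)\ \ge\ \frac{\phi_k(a)-\phi_k(0)}{a}\qquad(0<a\le t). \tag{4}
$$

In particular, rules 1 and 2 select the same step.

**Lemma 1.** *Under Assumption 1, for all $v,w\in E$,*

$$
f(v)\ge f(w)+\langle f'(w),v-w\rangle+\frac{1}{Cp}\|v-w\|^p. \tag{5}
$$

*In particular, if $f'(w)=0$, then $w$ is the unique minimizer of $f$.*

The proof is one integration, given in the appendix.

## 4. Convergence of the steepest descent algorithm

**Algorithm 1.** Take any $u_0\in E$. For $k=0,1,2,\dots$, stop if $f'(u_k)=0$. Otherwise:

1. choose $s_k$ with $\|s_k\|=1$ and $\langle f'(u_k),s_k\rangle=-\|f'(u_k)\|$;
2. choose $\alpha_k$ by one of the rules 1–6;
3. set $u_{k+1}=u_k+\alpha_ks_k$.

Step 1 says that $-s_k$ belongs to the image of $f'(u_k)$ under the Riesz map of [6]. It gives $g_k=\|f'(u_k)\|$. Under Assumption 1, steps 1 and 2 can always be carried out; the routine verification is in the appendix. Every rule gives $f(u_{k+1})<f(u_k)$, so we may define

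$$
t_k=\sqrt{f(u_k)-f(u_{k+1})}>0,\qquad c=\min\{\sigma\beta,\,1-\beta\}.
$$

**Lemma 2.** *Under Assumption 1, every iteration of Algorithm 1 satisfies* (1).

*Proof.* We drop the index $k$ from $\phi,g,t,\alpha$. If $cg\le t$, there is nothing to prove, so let $t<cg$.

Under rules 3–6, condition (2) gives $\sigma\alpha g\le t^2<cgt\le\sigma\beta gt$. Hence

$$
\alpha<\beta t<\beta g .
$$

For these rules, therefore, $t$ lies beyond both $\alpha$ and $\alpha/\beta$. For rule 6, the inequality $\alpha<\beta g$ also shows that $\alpha/\beta$ was tried and failed (2). Under rules 1 and 2 we have instead $\phi(t)\ge\phi(\alpha)=\phi(0)-t^2$. Now (4) gives

$$
\begin{aligned}
&\text{rules 1, 2:} & \phi'(t)&\ge\frac{\phi(t)-\phi(0)}{t}\ge-t>-cg,\\
&\text{rule 3:} & \phi'(t)&\ge\frac{\phi(\alpha)-\phi(0)}{\alpha}\ge-(1-\sigma)g,\\
&\text{rules 4, 5:} & \phi'(t)&\ge\phi'(\alpha)\ge-\beta g,\\
&\text{rule 6:} & \phi'(t)&\ge\frac{\phi(\alpha/\beta)-\phi(0)}{\alpha/\beta}>-\sigma g.
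\end{aligned}
$$

Since $c<\sigma<\frac12$ and $c\le1-\beta$, each of $c,\ 1-\sigma,\ \beta,\ \sigma$ is at most $1-c$. So in every case

$$
cg\le\phi'(t)-\phi'(0)=\langle f'(u_k+ts_k)-f'(u_k),s_k\rangle\le\|f'(u_k+ts_k)-f'(u_k)\|. \qquad\square
$$

**Theorem 1.** *Let $E$ be a reflexive Banach space and let $f$ satisfy Assumption 1. Then $f$ has a unique minimizer $u$. For any $u_0$ and any of the rules 1–6, Algorithm 1 either stops at $u$ or generates an infinite sequence that converges strongly to $u$. The rule may change from one iteration to the next, with $\sigma$ and $\beta$ fixed.*

*Proof.* If the algorithm stops, Lemma 1 gives the result. Otherwise, put $r_k=\|u_k-u_0\|$. By (5),

$$
f(u_0)\ge f(u_k)\ge f(u_0)-g_0r_k+\frac{r_k^p}{Cp}.
$$

As $p>1$, the sequence $\{u_k\}$ is bounded, and then $\{f(u_k)\}$ is bounded below. The latter sequence decreases, so $t_k\to0$.

The points $u_k$ and $u_k+t_ks_k$ thus stay in a bounded set, and the distance between them tends to zero. By uniform continuity, the right-hand side of (1) tends to zero. Hence $f'(u_k)\to0$.

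Finally, (3) gives

$$
\|u_j-u_k\|^{p-1}\le C\big(\|f'(u_j)\|+\|f'(u_k)\|\big),
$$

so $\{u_k\}$ is a Cauchy sequence. Its limit $u$ satisfies $f'(u)=0$ by continuity, and is the unique minimizer by Lemma 1. $\square$

**Remark 1.** Theorem 1 contains Theorems 1–6 of [6], without the additional hypothesis of Theorem 6 there. Those statements speak of an infinite sequence, which tacitly leaves aside the case where the minimizer is reached exactly. That case does occur: for $f(x)=x^2/2$ on $\mathbb R$, rule 1 reaches it in one step.

## 5. Conclusions

Under Assumption 1, convergence for all six rules follows from inequality (1) and the convergence of the values $f(u_k)$. The existence of the minimizer comes out of the same argument, without weak compactness. Reflexivity is used only to provide the directions $s_k$.

The proof is also quantitative. Let $\omega$ be the modulus of continuity of $f'$ on a ball containing all the points $u_k$ and $u_k+t_ks_k$. Then (1) and (3) bound the error in terms of the last decrease:

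$$
\|u_k-u\|^{p-1}\le\frac Cc\max\{t_k,\omega(t_k)\},\qquad\text{where}\quad\sum_k t_k^2=f(u_0)-f(u).
$$

## 6. Appendix

*Proof of Lemma 1.* Put $h=v-w$. Applying (3) to $w+\tau h$ and $w$, we get

$$
f(v)-f(w)-\langle f'(w),h\rangle=\int_0^1\langle f'(w+\tau h)-f'(w),h\rangle\,d\tau\ge\int_0^1\frac{\tau^{p-1}\|h\|^p}{C}\,d\tau=\frac{\|h\|^p}{Cp}. \qquad\square
$$

*Algorithm 1 is well defined.* Let $f'(u_k)\neq0$. The Hahn–Banach theorem gives a unit vector of $E''$ that takes the value $-\|f'(u_k)\|$ at $f'(u_k)$. By reflexivity it is represented by some $s_k\in E$.

The function $\phi_k'$ is continuous and starts at $-g_k$. By (3), it increases strictly to $+\infty$. Its zero satisfies rules 1 and 2. The point where it equals $-\sigma g_k$ satisfies (2), by (4), and so satisfies rules 4 and 5 when $\beta>\sigma$.

The quotient $(\phi_k(0)-\phi_k(\alpha))/(\alpha g_k)$ is continuous for $\alpha>0$. It tends to $1$ as $\alpha\to0$ and, by (5), to $-\infty$ as $\alpha\to\infty$. A point where it equals $\frac12$ satisfies rule 3. It exceeds $\sigma$ for all small $\alpha$, so the search in rule 6 terminates. $\square$
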